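# Forward-backward splitting in Alexandrov spaces with a one-sided curvature bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the forward-backward method solves convex composite problems in Alexandrov spaces whose curvature is bounded only from above, or only from below. With square-summable step sizes, bounded iterates have finite length and converge to a minimiser. Boundedness is automatic under an upper bound, under nonnegative curvature, and when the set of minimisers is bounded. If both curvature bounds hold, small constant steps suffice. An example shows that under a lower bound alone, the step sizes must in general tend to zero.

## 1 Introduction

This paper concerns the forward-backward method for the problem
$$
\min_{x\in X}\ H(x):=F(x)+G(x), \tag{1.1}
$$
where $X$ is an Alexandrov space, $F$ is convex and smooth, and $G$ is convex and lower semicontinuous. Each iteration consists of a gradient step for $F$ followed by a proximal step for $G$.

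Ohta and Pálfia [13] analysed proximal steps under an upper curvature bound, and gradient steps under a lower one. Von Koch and Valkonen [7] combined the two steps by assuming both bounds. Their main theorems [7, Theorems 6.8 and 6.11] give convergence to a minimiser when $F$ is Lipschitz, the initial point is close enough to a minimiser, and the step sizes lie below a threshold and satisfy
$$
\sum_k\tau_k=\infty,\qquad \sum_k\tau_k^2<\infty. \tag{1.2}
$$
They regard the two-sided bound as crucial. They also suggest that square summability cannot be avoided in curved spaces.

*We show that one curvature bound, from either side, is enough.* Our results are as follows.

- Under an upper bound and (1.2), the iterates converge to a minimiser from every initial point, and $\sum_k d(x^k,x^{k+1})<\infty$ (Theorem 5.3). This removes the lower bound, the local initialisation and the step size threshold from [7], and it adds finite length.
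- Under a lower bound and (1.2), the same holds unless the iterates escape to infinity. Escape is impossible if the curvature is nonnegative, if the set of minimisers is bounded, or if $\sum_k\tau_k^2$ is small (Theorem 5.3). We do not know whether it can occur otherwise.
- If the set of minimisers is bounded, then $\tau_k\to0$ and $\sum_k\tau_k=\infty$ already give $H(x^k)\to\min H$ (Theorem 5.2). The condition $\tau_k\to0$ is unnecessary under an upper bound, but cannot be dropped under a lower bound (Proposition 6.1).
- Under both bounds, small constant steps give finite length, convergence of the iterates, and the rate $o(1/N)$ (Theorem 5.4).

The closest other work is that of Bergmann, Jasa, John and Pfeffer [3]. On smooth Riemannian manifolds with two-sided curvature bounds, and for bounded sublevel sets, they obtain the rate $O(1/N)$ for function values with constant steps, and a linear rate under strong convexity. Their step size bound is explicit, whereas ours is not. On Hadamard manifolds, the iterates were studied in [6] under the Kurdyka–Łojasiewicz property, which we do not assume. Explicit descent for a single smooth function in uniformly convex metric spaces is treated in [9]. In $\mathbb R^n$, finite length of the forward-backward iterates is due to Böhm and Daniilidis [4].

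In our proof, *the smoothness of $F$ replaces the missing curvature bound.* Both $F$ and $-F$ have gradient flows, and together they give a two-sided substitute for the law of cosines in the direction of the gradient. This yields an energy dissipation inequality for the iterates, with a small relative error. We then compare blocks of iterates with the gradient flow of $H$, as in the error analysis of minimising movements [2, 12]. The errors are absorbed by a Lipschitz Lyapunov function. Its construction adapts the weighted distance sums of Zolotov [16] and the angular packing property of Lebedeva, Ohta and Zolotov [8], who used them to prove that self-contracted curves are rectifiable.

Section 2 collects geometric facts, and Section 3 treats the gradient flows. We study a single step in Section 4 and prove convergence in Section 5. Section 6 contains examples.

## 2 Alexandrov spaces

We refer to [1, 5] for background. Geodesics are minimising and have constant speed, and $B(x,r)$ is a closed ball. For $u,v$ in the tangent cone $T_xX$, we write $|u-v|$ for their distance, and define $\langle u,v\rangle$ by $|u-v|^2=|u|^2+|v|^2-2\langle u,v\rangle$. The triangle inequality for angles gives
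$$
|\langle u,z\rangle-\langle v,z\rangle|\le |u-v|\,|z|. \tag{2.1}
$$
By $\log_xy$ we mean the initial velocity of any geodesic from $x$ to $y$ parametrised on $[0,1]$.

**Assumption 2.1.** The geodesic space $(X,d)$ is complete and locally compact. For some $\kappa>0$, at least one of the following holds.

- **(UB)** $X$ is CAT($\kappa$), and every geodesic extends to a local geodesic defined on $\mathbb R$.
- **(LB)** $X$ is finite-dimensional and has curvature at least $-\kappa$.

Closed balls are then compact. The spaces of [7] satisfy both conditions; see [7, Sections 2 and 5]. We put $r_\kappa:=\pi/(4\sqrt\kappa)$ and use four standard facts.

**(G1)** For a geodesic $\gamma$ starting at $x$, the right derivative of $\frac12d^2(w,\gamma(t))$ at $0$ is at most $-\langle\log_xw,\gamma'(0)\rangle$. Equality holds under (UB) if $d(x,w)\le r_\kappa$.

**(G2)** For each $\theta>0$ there is an $r>0$, independent of $w$, with the following property. Along unit-speed geodesics in $B(w,r)$, the distributional second derivative of $\frac12d^2(w,\cdot)$ is at least $1-\theta$ under (UB), and at most $1+\theta$ under (LB).

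**(G3)** Under (UB), balls of radius at most $r_\kappa$ are convex, and local geodesics of length at most $r_\kappa$ are geodesics. Two such geodesics on $[0,1]$ with the same initial point satisfy $d(\gamma(t),\xi(t))\le 2t\,d(\gamma(1),\xi(1))$.

**(G4)** Fix $x$, and let $y_h,z_h$ lie within $O(h)$ of $x$. If $m_h$ lies at fraction $b$ of a geodesic from $z_h$ to $y_h$, then
$$
d^2(x,m_h)\le(1-b)d^2(x,z_h)+b\,d^2(x,y_h)-b(1-b)d^2(z_h,y_h)+o(h^2).
$$

Under (UB), the last fact follows from (G2). Under (LB), the rescalings of $X$ at $x$ converge to the cone $T_xX$, in which the corresponding relation is an identity.

The next lemma is a form of the angular total boundedness in [8].

**Lemma 2.2 (Packing).** *For every ball $B$ there is an $N$ such that, for each $p\in B$, the set $B\setminus\{p\}$ splits into $N$ classes, and any $y,z$ in the same class satisfy*
$$
d(y,z)\le|d(p,y)-d(p,z)|+\tfrac14\min\{d(p,y),d(p,z)\}. \tag{2.2}
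$$
*Under (LB) with nonnegative curvature, $N$ does not depend on $B$.*

*Proof.* Choose a unit-speed geodesic $\gamma_y$ from $p$ to each $y$. If $r:=d(p,y)\le d(p,z)$, then (2.2) follows once $d(\gamma_y(r),\gamma_z(r))\le r/4$.

Under (LB), the space of directions at $p$ splits into sets of diameter at most $\theta$, whose number depends only on $\theta$ and $\dim X$ [5, Proposition 10.6.10]. Classify $y$ by the direction of $\gamma_y$. Hinge comparison bounds $d(\gamma_y(r),\gamma_z(r))$ by $\theta\sinh(\sqrt\kappa r)/\sqrt\kappa$, or by $\theta r$ in nonnegative curvature. It remains to take $\theta$ small.

Under (UB), extend each $\gamma_y$ to length at least $r_\kappa$. Split the $r_\kappa$-neighbourhood of $B$ into finitely many cells of diameter at most $r_\kappa/8$. Classify $y$ by the cells containing $y$ and $\gamma_y(r_\kappa)$. For $r<r_\kappa$, apply (G3). For $r\ge r_\kappa$, we directly have $d(y,z)\le r/8$. ∎

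## 3 Convex functions and gradient flows

**Assumption 3.1.** The function $G:X\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous, and convex along every geodesic. For some $r_0>0$, the function $F$ is defined and $L_F$-Lipschitz on $\Omega:=\{x:\operatorname{dist}(x,\operatorname{dom}G)<r_0\}$. It satisfies $0\le(F\circ\gamma)''\le L$ along unit-speed geodesics in $\Omega$, where $L,L_F>0$. It is differentiable, meaning that each $x\in\Omega$ has vectors $\nabla F(x),\nabla(-F)(x)\in T_xX$ with
$$
(F\circ\gamma)'(0)=\langle\nabla F(x),\gamma'(0)\rangle=-\langle\nabla(-F)(x),\gamma'(0)\rangle
$$
for all geodesics $\gamma$ starting at $x$. Finally, $H=F+G$, taken to be $\infty$ outside $\operatorname{dom}G$, has a minimiser $x^*$.

These are the conditions on $F$ and $G$ in [7, Theorem 6.11], with $F$ needed only near $\operatorname{dom}G$. Assumptions 2.1 and 3.1 are in force from now on.

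We write $|\nabla_-f|(x):=\limsup_{y\to x}(f(x)-f(y))^+/d(x,y)$ for the descending slope. The slopes of $F$ and $-F$ both equal $g:=|\nabla F|=|\nabla(-F)|\le L_F$. By convexity,
$$
H(x)-H(y)\le|\nabla_-H|(x)\,d(x,y). \tag{3.1}
$$

A *gradient curve* of $f$ is a curve $\alpha$ such that $\alpha$ and $f\circ\alpha$ are locally absolutely continuous and
$$
-(f\circ\alpha)'=|\alpha'|^2=|\nabla_-f|^2(\alpha)\quad\text{almost everywhere}.
$$
We use two existence results. For $f=H$, a gradient curve defined on $[0,\infty)$ starts at every point of $\operatorname{dom}H$ [2, Theorem 2.3.3 and Corollary 2.4.10]. For $f=\pm F$, one starts at every point of $\Omega$ and continues until it leaves $\Omega$. In the latter case the identities hold at every time for right derivatives; see [10] and [1, Chapter 16].

The following evolution variational inequality is known; compare [14, 15]. We include a proof that covers both curvature conditions.

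**Lemma 3.2.** *Let $\alpha$ be a gradient curve of $f\in\{H,F,-F\}$, and fix $y$. For almost every $t$, and every geodesic $\xi:[0,1]\to\operatorname{dom}f$ from $\alpha(t)$ to $y$,*
$$
\tfrac{d}{dt}\tfrac12d^2(\alpha(t),y)\le p:=(f\circ\xi)'(0).
$$

*Proof.* Put $x=\alpha(t)$, $s=|\nabla_-f|(x)$ and $D=d(x,y)$. The cases $s=0$ and $D=0$ are immediate, so assume $s,D>0$. Fix $a>0$, and let $z_h=\alpha(t+h)$ and $y_h=\xi(ah)$. Write any limit point of $d^2(z_h,y_h)/h^2$, as $h\downarrow0$, in the form $s^2+a^2D^2-2ac$.

Take $m_h$ as in (G4). Semiconvexity bounds $f(x)-f(m_h)$ from below, and the slope bounds it from above. In the limit,
$$
(1-b)s^2-bap\le s\sqrt{(1-b)^2s^2+b^2a^2D^2+2b(1-b)ac}.
$$
Equality holds at $b=0$, and differentiating there gives $c\ge-p$. Since $d(z_h,y)\le d(z_h,y_h)+D-ahD$, we obtain
$$
\tfrac{d}{dt}d(\alpha(t),y)\le\sqrt{s^2+a^2D^2+2ap}-aD.
$$
The right-hand side tends to $p/D$ as $a\to\infty$. ∎

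### 3.1 The flow of the objective

For $f=H$ we have $p\le H(y)-H(\alpha(t))$. Applying this to two curves, as in [2, Chapter 4], shows that the gradient curves form a semigroup of $1$-Lipschitz maps $S_t$ on $\operatorname{dom}H$, with $S_tx^*=x^*$.

Choosing $y=x$ and using (3.1) gives $d(S_tx,x)\le t|\nabla_-H|(x)$, and hence $H(x)-H(S_tx)\le t|\nabla_-H|^2(x)$. Integrating Lemma 3.2 therefore yields
$$
d^2(S_tx,y)\le d^2(x,y)+2t(H(y)-H(x))+t^2|\nabla_-H|^2(x). \tag{3.2}
$$
Choosing $y=S_{t_3}x$ shows that the orbits are *self-contracted*:
$$
d(S_{t_2}x,S_{t_3}x)\le d(S_{t_1}x,S_{t_3}x)\qquad(t_1\le t_2\le t_3). \tag{3.3}
$$

**Lemma 3.3 (Lyapunov function).** *For every $R>0$ there are $C\ge1$ and a $C$-Lipschitz function $W:\operatorname{dom}H\to[0,\infty)$ such that $W(x^*)=0$ and*
$$
d(x,S_tx)\le W(x)-W(S_tx)\qquad\text{for all }x\in B(x^*,2R)\cap\operatorname{dom}H,\ t\ge0.
$$
*Under (LB) with nonnegative curvature, $C$ does not depend on $R$.*

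*Proof.* The flow preserves $B(x^*,2R)\cap\operatorname{dom}H$. Take $N$ from Lemma 2.2 for this ball, put $m=2N+1$ and $A=5(m^2+2)$, and define
$$
W(x):=\sup_{0=t_1\le\dots\le t_m}\ \sum_{1\le i<j\le m}A^j\,d(S_{t_i}x,S_{t_j}x).
$$
Then $W(x^*)=0$, and $W$ is Lipschitz with $C=m^2A^m$.

Let $p_0=x$, and let $p_1=S_tx,p_2,\dots,p_m$ be the points of a competitor for $W(S_tx)$. Put $r_i=d(p_0,p_i)$. We may assume $r_1>0$. By (3.3), $r_i\le2r_j$ for $i\le j$, so all $r_i$ are positive.

Three indices in $\{1,\dots,m\}$ give points in the same class with respect to $p_0$. Among them there are $b<c$ with $r_c\ge r_b/\sqrt2$. By (2.2),
$$
d(p_0,p_c)-d(p_b,p_c)\ge\min\{\tfrac34r_b,\ \tfrac74r_c-r_b\}\ge r_b/5.
$$

Use $p_0,\dots,p_{b-1},p_{b+1},\dots,p_m$ as a competitor for $W(x)$. For each $j>b$, the terms with weight $A^j$ increase in total by $A^j(d(p_0,p_j)-d(p_b,p_j))$. This is nonnegative by (3.3), and it is at least $A^{b+1}r_b/5$ for $j=c$.

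The old terms with $j\le b$ sum to at most $m^2A^br_b$, because each of their distances is at most $2r_b$. The net increase is therefore at least $2A^br_b\ge r_1$. Taking the supremum over competitors proves the claim. ∎

### 3.2 The flow of the smooth term

Until the end of Section 4, constants depend only on $\kappa,r_0,L,L_F$ and the accuracy parameters $\eta,\theta$. Points are called *nearby* if they lie within a fixed small distance of one point of $\operatorname{dom}G$. Times $t$ are small, with $Lt\le1/2$. These thresholds are chosen so that all geodesics and flow lines used below stay in $\Omega$ and are shorter than $r_\kappa$.

Since $F$ and $-F$ have the same slope, reversing a gradient curve of one gives a gradient curve of the other. Let $\Phi_tx$ follow $F$ for $t\ge0$ and $-F$ for $t\le0$. For nearby points, Lemma 3.2 applied to both functions gives, for almost every $t$,
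$$
-\tfrac L2d^2(\Phi_tx,y)\le\tfrac{d}{dt}\tfrac12d^2(\Phi_tx,y)-F(y)+F(\Phi_tx)\le0. \tag{3.4}
$$
Consequently, $\Phi$ is a uniquely defined local flow, and
$$
e^{-Lt}d(x,y)\le d(\Phi_tx,\Phi_ty)\le d(x,y)\qquad(t\ge0). \tag{3.5}
$$
Taking $y=\Phi_hx$ and $h\downarrow0$ gives $e^{-Lt}g(x)\le g(\Phi_tx)\le g(x)$. Hence $t\mapsto F(\Phi_tx)$ is $C^1$, with derivative $-g^2(\Phi_tx)$.

**Lemma 3.4.** *The function $g^2$ is locally $K$-Lipschitz on $\Omega$, where $K:=2LL_F$.*

*Proof.* Fix $x$ and a small $t>0$. Let $\rho=d(x,y)\to0$, and put $h=\rho/L_F$. Integrating (3.4) over $[-h,h]$ gives
$$
d^2(\Phi_hx,y)-d^2(\Phi_{-h}x,y)=4h(F(y)-F(x))+o(\rho^2).
$$
The same holds for $\Phi_tx$ and $\Phi_ty$, with the same $h$. Both squared distances on the left are at most $4\rho^2$. By (3.5), applying $\Phi_t$ reduces each by an amount in $[0,8Lt\rho^2]$. Thus $u_t:=F-F\circ\Phi_t$ satisfies
$$
|u_t(y)-u_t(x)|\le Kt\rho+o(\rho).
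$$
So $u_t/t$ is $K$-Lipschitz along geodesics. It converges pointwise to $g^2$ as $t\downarrow0$. ∎

The next lemma replaces the trigonometric bounds of [7]. For an affine function on $\mathbb R^n$, both left-hand sides vanish.

**Lemma 3.5 (Approximate law of cosines).** *For every $\eta>0$ there are $M,\bar t>0$ with the following property. Let $y,z$ be nearby, $0<t\le\bar t$, $w=\Phi_tz$ and $\ell=d(y,z)$. Then, for a number $c_{z,t}$ independent of $y$,*
$$
\bigl|\tfrac12d^2(y,w)-tF(y)-c_{z,t}-\tfrac12\ell^2\bigr|\le\eta\ell^2+Mt^4. \tag{3.6}
$$
*Moreover, for every choice of $\log_yw$,*
$$
\bigl|\,|\log_yw-t\nabla(-F)(y)|-\ell\,\bigr|\le\eta\ell+Mt^2. \tag{3.7}
$$

*Proof.* **Step 1: moving with the flow.** Let $\xi:[0,t]\to\Omega$ be a Lipschitz curve from $y$ to $z$. Then $\gamma(u):=\Phi_u\xi(u)$ joins $y$ to $w$. By (3.4), for almost every $u$,
$$
d^2(\Phi_h\gamma(u),\gamma(u+h))=h^2m(u)^2+o(h^2),\qquad m:=\bigl(|\gamma'|^2+2(F\circ\gamma)'+g^2(\gamma)\bigr)^{1/2}.
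$$
The left-hand side equals $d^2(\Phi_{u+h}\xi(u),\Phi_{u+h}\xi(u+h))$. Hence (3.5) gives
$$
e^{-Lt}|\xi'|\le m\le|\xi'|. \tag{3.8}
$$
Put $E=\int_0^tg^2(\Phi_uz)\,du$. By Lemma 3.4 and (3.5), $|g^2(\gamma(u))-g^2(\Phi_uz)|\le K\operatorname{length}(\xi)$. Integrating the definition of $m^2$, we get
$$
\Bigl|\int_0^t|\gamma'|^2-2F(y)+2F(w)+E-\int_0^tm^2\Bigr|\le Kt\operatorname{length}(\xi). \tag{3.9}
$$

**Step 2: proof of (3.6).** Set
$$
v:=\ell/t,\qquad q:=t^{-1}\bigl(d^2(y,w)/t-2F(y)+2F(w)+E\bigr).
$$
First let $\xi$ be a geodesic. Since $d^2(y,w)/t\le\int_0^t|\gamma'|^2$, estimates (3.8) and (3.9) give $q\le v^2+Ktv$.

From now on, let $\gamma$ instead be the geodesic with $t\gamma'(0)=\log_yw$, and put $\xi(u)=\Phi_{-u}\gamma(u)$. Let $\mu$ and $a^2$ be the means of $m$ and $m^2$ over $[0,t]$, with $a\ge0$. Then $tv\le\operatorname{length}(\xi)\le e^{Lt}t\mu\le2ta$, so
$$
a^2-2Kta\le q\le v^2+Ktv. \tag{3.10}
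$$
In particular,
$$
e^{-Lt}v\le\mu\le a\le v+2Kt. \tag{3.11}
$$
It follows that $|q-v^2|\le2Ltv^2+2Ktv+4K^2t^2$. Multiplying by $t^2/2$ and applying Young's inequality proves (3.6).

**Step 3: proof of (3.7).** The function $m$ is continuous, and $m(0)=|\gamma'(0)-\nabla(-F)(y)|$. In view of (3.11), it remains to compare $m(0)$ with $\mu$.

Let $\delta=(a^2-\mu^2)^{1/2}$ be the standard deviation of $m$. From (3.10), $v\le e^{Lt}\mu$ and $a\le\mu+\delta$, we get $\delta^2\le4Lt\mu^2+4Kt\mu+2Kt\delta$. Therefore
$$
\delta\le2Kt+2\sqrt{Lt}\,\mu+2\sqrt{Kt\mu}.
$$
This estimate also applies to each restriction of $\gamma$ to $[0,2^{-j}t]$. Denote the corresponding mean and standard deviation by $\mu_j$ and $\delta_j$. Fix $\theta\in(0,1/8)$, assume $4\sqrt{Lt}\le\theta$, and put $\nu_j=\mu_j+4Kt/\theta^2$.

The mean over half an interval differs from the full mean by at most the standard deviation. Hence
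$$
|\nu_{j+1}-\nu_j|\le\delta_j\le2^{-j/2}\bigl(\theta\mu_j+4Kt/\theta\bigr)=2^{-j/2}\theta\nu_j.
$$
Since $\sum_j2^{-j/2}<4$, all ratios $\nu_j/\nu_0$ lie in $[1-4\theta,e^{4\theta}]$. As $\mu_j\to m(0)$, we conclude that
$$
|m(0)-\mu|\le8\theta\mu+32Kt/\theta.
$$
For small $\theta$, this and (3.11) prove (3.7). ∎

## 4 Proximal gradient map

We use the gradient steps of [7] and [13].

**Definition 4.1 (Proximal gradient map).** Let $x\in\operatorname{dom}G$, $\tau>0$ and $u=\tau\nabla(-F)(x)$. Under (UB), a *forward point* is $w=\gamma(1)$ for any local geodesic with $\gamma(0)=x$ and $\gamma'(0)=u$. If only (LB) holds, it is $w=\operatorname{gexp}_x(u)$, where $\operatorname{gexp}$ is the gradient exponential map for curvature $-\kappa$. We write $x^+\in J_\tau(x)$ if, for some forward point $w$,
$$
x^+\in\operatorname*{arg\,min}_{y\in X}\Bigl\{G(y)+\frac1{2\tau}d^2(w,y)\Bigr\}.
$$

Under (UB), every tangent vector is the velocity of a local geodesic [11]. Under (LB), $\operatorname{gexp}_x$ is $1$-Lipschitz for the hyperbolic cone metric on $T_xX$, and it maps $\log_xy$ to $y$ [15, Section 3]. We only use the consequence
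$$
d(w,y)\le2|u-\log_xy|\qquad\text{if }|u|,\ d(x,y)\le r_\kappa. \tag{4.1}
$$

The point $x^+$ exists because balls are compact and $G\ge G(x^*)-L_Fd(\cdot,x^*)$. Neither $w$ nor $x^+$ need be unique, and our results hold for all choices. Minimality, convexity and (G1) give
$$
\langle\log_{x^+}w,\log_{x^+}y\rangle\le\tau(G(y)-G(x^+))\qquad(y\in\operatorname{dom}G). \tag{4.2}
$$
Convexity of $F$ gives $F(y)-F(x^+)\ge-\langle\nabla(-F)(x^+),\log_{x^+}y\rangle$. Combining these inequalities with (2.1), we obtain
$$
\tau|\nabla_-H|(x^+)\le|\log_{x^+}w-\tau\nabla(-F)(x^+)|. \tag{4.3}
$$

**Lemma 4.2 (Accuracy of the gradient step).** *There is an $M_0$ such that $d(x,\Phi_{-\tau}w)\le M_0\tau^2$ for all small $\tau$.*

*Proof.* Under (UB), apply (3.7) with $y=x$, $z=\Phi_{-\tau}w$ and $\eta=1/2$. Since $\log_xw=\tau\nabla(-F)(x)$, it gives $\ell\le\ell/2+M\tau^2$.

Under (LB), apply (3.7) with $y=z=x$ to get $|\log_x\Phi_\tau x-\tau\nabla(-F)(x)|\le M\tau^2$. Then $d(w,\Phi_\tau x)\le2M\tau^2$ by (4.1), and (3.5) finishes the proof. ∎

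### 4.1 The key estimate

**Lemma 4.3 (Energy dissipation).** *For every $\eta\in(0,1)$ there are $\varepsilon\in(0,1)$ and $M\ge0$ with the following property. Let $x^+\in J_\tau(x)$, where $\tau\le\varepsilon$ and*
$$
\tau(H(x)-H(x^+))\le\varepsilon. \tag{4.4}
$$
*Then $l:=d(x,x^+)$ and $s:=|\nabla_-H|(x^+)$ satisfy*
$$
\tau s\le2l+M\tau^2, \tag{4.5}
$$
$$
\frac{l^2}\tau+\tau s^2\le2(1+\eta)(H(x)-H(x^+))+M^2\tau^3. \tag{4.6}
$$
*If both (UB) and (LB) hold, we may take $M=0$. Under (UB) we also have, for a constant $M_1$,*
$$
H(x)-H(x^+)\ge\frac{l^2}{2\tau},\qquad s\le M_1\Bigl(\frac l\tau+\sqrt l\Bigr). \tag{4.7}
$$

*Proof.* **Locality.** We have $d(x,w)\le2\tau L_F$ and $d(x^+,w)\ge|l-d(x,w)|$. Comparing $x^+$ with $x$ in the proximal problem therefore gives
$$
H(x)-H(x^+)\ge\frac{l^2}{2\tau}-3L_Fl.
$$
By (4.4), $l=O(\sqrt\varepsilon)$. For small $\varepsilon$, the points $x$, $x^+$, $w$ and $z:=\Phi_{-\tau}w$ are thus nearby.

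**Either curvature bound.** We claim that for each $\theta\in(0,1/2)$ there is an $M'$ such that, for small $\varepsilon$,
$$
\tau s\le(1+\theta)l+M'\tau^2,\qquad \tau(H(x)-H(x^+))\ge(1-\theta)l^2-M'\tau^4. \tag{4.8}
$$
The first inequality implies (4.5). By Young's inequality, the two together imply (4.6) once $1+(1+\theta)^3\le2(1+\eta)(1-\theta)$. If $M'=0$, then we may take $M=0$.

The first inequality in (4.8) follows from (4.3), (3.7) and $d(x^+,z)\le l+M_0\tau^2$.

For the second, put $Q:=\frac12d^2(w,\cdot)-\tau F$, so that $x^+$ minimises $\tau H+Q$. Let $y_b$ lie at fraction $b$ of a geodesic from $x^+$ to $x$. Convexity and minimality give
$$
b\tau(H(x)-H(x^+))\ge\tau(H(y_b)-H(x^+))\ge Q(x^+)-Q(y_b). \tag{4.9}
$$
Take $b=2\theta/3$. By (3.6), Lemma 4.2 and Young's inequality, every $y$ on this geodesic satisfies
$$
\bigl|Q(y)-c_{z,\tau}-\tfrac12d^2(x,y)\bigr|\le\tfrac12b^2l^2+O(\tau^4).
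$$
The right-hand side of (4.9) is therefore at least $(b-\frac32b^2)l^2-O(\tau^4)$. This proves (4.8).

**An upper bound.** By (G1), all directional derivatives of $Q$ vanish at $x$. By (G2), for small $\varepsilon$, we have $Q''\ge1-\theta/3$ along unit-speed geodesics near $x$. Divide (4.9) by $b$ and let $b\downarrow0$. This proves the second inequality in (4.8) with $M'=0$, and hence the first in (4.7).

Next, let $\gamma_0,\gamma:[0,\tau]\to X$ be the geodesics from $x$ and $x^+$ to $w$. For $0<t\le\tau$, (G3) gives $d(\gamma_0(t),\gamma(t))\le2l$. Moreover, $\gamma_0(t)$ is a forward point of $x$ with step size $t$. Lemma 4.2 and (3.5) thus give
$$
d(x^+,\Phi_{-t}\gamma(t))\le5l+M_0t^2.
$$
Apply (4.3), and then (3.7) to $\gamma|_{[0,t]}$. We obtain
$$
s\le|\gamma'(0)-\nabla(-F)(x^+)|\le10l/t+O(t).
$$
Taking $t=\min\{\tau,\sqrt l\}$, or $t\downarrow0$ if $l=0$, completes (4.7).

**Both bounds.** Now $|Q''-1|\le\theta/3$ near $x$. Thus $Q-Q(x)$ lies between the two functions $\frac12(1\pm\theta/3)d^2(x,\cdot)$. Let $p$ be the initial derivative of $Q$ along a unit-speed geodesic starting at $x^+$. If $l=0$, then $p=0$. Otherwise, extend or shorten this geodesic to length $l$. Its endpoint is within $2l$ of $x$, so
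$$
(1-\theta/3)l^2+pl\le2(1+\theta/3)l^2.
$$
Hence $p\le(1+\theta)l$. Since $x^+$ minimises $\tau H+Q$ and $H$ is convex, it follows that $\tau s\le(1+\theta)l$. Both inequalities in (4.8) therefore hold with $M'=0$. ∎

## 5 Forward-backward method

Given $x^0\in\operatorname{dom}G$ and step sizes $\tau_k>0$, the method is
$$
x^{k+1}\in J_{\tau_k}(x^k). \tag{5.1}
$$
If $F$ is differentiable on all of $X$, any initial point is allowed, since one step brings it into $\operatorname{dom}G$. We write
$$
l_k:=d(x^k,x^{k+1}),\qquad s_k:=|\nabla_-H|(x^k),\qquad\Delta_k:=H(x^k)-H(x^*).
$$

### 5.1 A length bound

We first show that (4.6) alone controls the length of a sequence. When $M=0$, the expression $M\sum_k\tau_k^2$ means zero.

**Proposition 5.1 (Finite length).** *Let $R>0$, take $C$ from Lemma 3.3, and put $\eta=(72C)^{-2}$. Suppose that $x^0\in B(x^*,R)$, that $\sum_k\tau_k=\infty$, and that every step satisfies (4.6) with this $\eta$. If*
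$$
\beta:=s_0\sup_k\tau_k+M\sum_k\tau_k^2\le\frac{\eta R}{10}, \tag{5.2}
$$
*then $\sum_kl_k\le11CR$.*

*Proof.* **Blocks.** We cut the sequence into blocks, each of which ends when the slope drops. The first block starts at $0$. For a block starting at $i$, put $\sigma=s_i$, and let $k\ge i$ be the first index with
$$
s_{k+1}^2\le(1-\eta)^2\sigma^2+M^2\tau_k^2. \tag{5.3}
$$
The next block starts at $k+1$.

Such a $k$ exists. If $\sigma=0$, then $x^i$ is a minimiser, and (4.6) gives $k=i$. If $\sigma>0$ and (5.3) never held, summing (4.6) would give $H(x^j)\to-\infty$.

**One block.** Put
$$
\lambda=1+\eta,\quad T=\sum_{j=i}^{k-1}\tau_j,\quad\Lambda=\sum_{j=i}^{k-1}l_j,\quad a=\tau_k,\quad\rho=d(x^i,S_{\lambda T}x^i).
$$
Sum (4.6) over $i\le j<k$ and apply the Cauchy–Schwarz inequality. Reading $\Lambda^2/T$ as zero if $T=0$, we get
$$
2\lambda(H(x^i)-H(x^k))\ge\Lambda^2/T+(1-\eta)^2T\sigma^2. \tag{5.4}
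$$
Since $D:=d(x^i,x^k)\le\Lambda$, estimate (3.2) now gives
$$
d^2(S_{\lambda T}x^i,x^k)\le\bigl(\lambda^2-(1-\eta)^2\bigr)T^2\sigma^2=4\eta T^2\sigma^2. \tag{5.5}
$$
By (3.1), the left-hand side of (5.4) is at most $2\lambda\sigma D$. Its right-hand side is at least $(1-\eta)^2T\sigma^2$, and also at least $2(1-\eta)\sigma\Lambda$. Hence $T\sigma\le3D$ and $\Lambda\le2D$. By (5.5), $D\le\rho+6\sqrt\eta D$, so $D\le2\rho$. Thus
$$
T\sigma\le6\rho,\qquad\Lambda\le4\rho. \tag{5.6}
$$

For the last step of the block, add (4.6) at index $k$ to (5.4), and use $H(x^i)-H(x^{k+1})\le\sigma(\Lambda+l_k)$. Since $2\lambda\sigma\Lambda-\Lambda^2/T\le\lambda^2T\sigma^2$, we obtain
$$
l_k^2/a\le2\lambda\sigma l_k+4\eta T\sigma^2+M^2a^3.
$$
Therefore
$$
l_k\le2\lambda a\sigma+2\sigma\sqrt{\eta Ta}+Ma^2\le\eta T\sigma+b,\qquad b:=4a\sigma+Ma^2.
$$
Together with (5.5) and (5.6), this gives
$$
\Lambda+l_k\le5\rho+b,\qquad e:=d(S_{\lambda T}x^i,x^{k+1})\le18\sqrt\eta\,\rho+b=\frac\rho{4C}+b. \tag{5.7}
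$$

**All blocks.** Attach a subscript $n$ to the quantities of block $n$. By (5.3), $\sigma_{n+1}\le(1-\eta)\sigma_n+Ma_n$. Hence
$$
\sigma_n\le(1-\eta)^ns_0+M\sum_{j<n}(1-\eta)^{n-1-j}a_j.
$$
Using $2a_na_j\le a_n^2+a_j^2$, we get $\sum_na_n\sigma_n\le\beta/\eta$. Consequently $\sum_nb_n\le5\beta/\eta\le R/2$.

Suppose that blocks $0,\dots,N$ start in $B(x^*,2R)$. For these blocks, Lemma 3.3 gives $\rho_n\le W(x^{i_n})-W(x^{i_{n+1}})+Ce_n$. As $W(x^0)\le CR$, summing this inequality and (5.7) yields
$$
\sum_{n\le N}\rho_n\le CR+C\sum_{n\le N}e_n,\qquad\sum_{n\le N}e_n\le\frac1{4C}\sum_{n\le N}\rho_n+\frac R2.
$$
Thus $\sum_{n\le N}e_n\le R$ and $\sum_{n\le N}\rho_n\le2CR$. The flow does not increase the distance to $x^*$, so block $N+1$ also starts in $B(x^*,2R)$. By induction, these bounds hold for all $N$. By (5.7), the total length is at most $10CR+R/2$. ∎

### 5.2 Convergence analysis

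Condition (4.4) causes no difficulty. If $\tau_k\le\varepsilon$, a step violating it lowers $H$ by more than $1$. Every other step raises $H$ by at most $M^2\tau_k^3$, by (4.6).

**Theorem 5.2 (Convergence of function values).** *Let $\operatorname{arg\,min}H$ be bounded, and let $\sum_k\tau_k=\infty$. If $\tau_k\to0$, then*
$$
H(x^k)\to\min H,\qquad\operatorname{dist}(x^k,\operatorname{arg\,min}H)\to0.
$$
*Under (UB), the condition $\tau_k\to0$ can be replaced by $\sup_k\tau_k\le\bar\tau$, where $\bar\tau>0$ does not depend on $x^0$.*

*Proof.* Choose $R$ such that all minimisers are at distance less than $R$ from $x^*$. By compactness, $H\ge H(x^*)+c$ on the sphere of radius $R$ about $x^*$, for some $c>0$. By convexity, $H(x)-H(x^*)\ge c\,d(x,x^*)/R$ outside this sphere. So the sublevel sets are compact, and it suffices to prove $\Delta_k\to0$. Moreover, (3.1) gives
$$
s_k\ge\min\{\Delta_k,c\}/R. \tag{5.8}
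$$

Use Lemma 4.3 with $\eta=1/2$. Suppose that $\tau_k\to0$, and fix $\delta\in(0,c)$. Let $k$ be large and $\Delta_{k+1}\ge\delta$. Then either (4.4) fails, or (4.6) holds with $s_{k+1}\ge\delta/R$. In both cases $\Delta_k-\Delta_{k+1}\ge c'\tau_k$, with $c'>0$ independent of $k$. Hence, for all large $k$,
$$
\Delta_{k+1}\le\max\{\delta,\Delta_k-c'\tau_k\}.
$$
Since $\sum_k\tau_k=\infty$, this gives $\limsup_k\Delta_k\le\delta$.

Under (UB), take $\bar\tau=\varepsilon$. By (4.7), $\Delta_k$ is nonincreasing, so (4.4) fails only finitely often. It follows that $\sum_kl_k^2/\tau_k<\infty$, and hence $\liminf_kl_k/\tau_k=0$. The second part of (4.7) gives $\liminf_ks_k=0$. Now (5.8) and monotonicity give $\Delta_k\to0$. ∎

We come to the main result.

**Theorem 5.3 (Convergence to a minimiser, one curvature bound).** *Let Assumptions 2.1 and 3.1 hold, and let $(x^k)$ be generated by (5.1) with step sizes satisfying (1.2). Then either $d(x^k,x^*)\to\infty$, or $(x^k)$ converges to a minimiser of $H$ and*
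$$
\sum_{k=0}^\infty d(x^k,x^{k+1})<\infty,\qquad\min_{k\le N}H(x^k)-\min H=o\Bigl(1\Big/\sum_{k<N}\tau_k\Bigr). \tag{5.9}
$$
*The second alternative holds in each of the following cases:*

1. *(UB) holds.*
2. *(LB) holds and the curvature is nonnegative.*
3. *The set of minimisers is bounded.*
4. *$\sum_k\tau_k^2$ is below a positive threshold that depends on the problem and on $x^0$.*

*Proof.* We have $\sum_k\tau_k^3<\infty$. By the observation before Theorem 5.2, $\Delta:=1+\sup_k\Delta_k$ is finite. For every $\eta$, Lemma 4.3 therefore applies to all sufficiently late steps.

**Finite length implies the other conclusions.** By (4.5), finite length gives $\sum_k\tau_ks_{k+1}<\infty$ after finitely many terms are discarded. The iterates are bounded, so (3.1) gives $\sum_k\tau_k\Delta_{k+1}<\infty$. Hence $\liminf_k\Delta_k=0$, and the limit of the iterates is a minimiser by lower semicontinuity. The rate follows from
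$$
\Bigl(\min_{k\le N}\Delta_k\Bigr)\sum_{k=n}^{N-1}\tau_k\le\sum_{k\ge n}\tau_k\Delta_{k+1},
$$
by letting first $N$ and then $n$ tend to infinity.

**A bounded subsequence implies finite length.** Suppose that $d(x^i,x^*)\le R_0$ for infinitely many $i$. Put $R=R_0+\sqrt{10\Delta}$. Choose $\eta$ as in Proposition 5.1, and then $\varepsilon$ and $M$ as in Lemma 4.3. Take such an index $i$ so large that
$$
\sup_{k\ge i}\tau_k\le\frac\varepsilon\Delta,\qquad M^2\sum_{k\ge i}\tau_k^3\le1,\qquad\sqrt{5\Delta}\,\sup_{k\ge i}\tau_k+M\sum_{k\ge i}\tau_k^2\le\frac{\eta R}{10}. \tag{5.10}
$$
Then (4.6) holds for all $k\ge i$, and summing it gives
$$
\sum_{k\ge i}\bigl(l_k^2/\tau_k+\tau_ks_{k+1}^2\bigr)\le5\Delta.
$$
Choose $j$ with $1\le\sum_{k=i}^{j-1}\tau_k\le2$. Some $n\in(i,j]$ has $s_n^2\le5\Delta$, and the Cauchy–Schwarz inequality gives $d(x^n,x^i)\le\sqrt{10\Delta}$. Proposition 5.1 thus applies to the sequence starting at $x^n$. This proves the dichotomy.

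**Case 1.** We show that the iterates are bounded. Fix a small $r>0$. For large $k$, (4.7) shows that $\Delta_k$ is nonincreasing and that $l_k\to0$. Write $x=x^k$, $x^+=x^{k+1}$ and $\tau=\tau_k$. Let $w$ be the forward point, and put $z=\Phi_{-\tau}w$.

If $d(x,x^*)<r$, then $d(x^+,x^*)\le r+l_k$. Otherwise, take $y$ at distance $r$ from $x$ on a geodesic to $x^*$, so that $H(y)\le H(x)$. By (G1), (G2) with $\theta=1/2$, and (4.2),
$$
d^2(y,x^+)\le d^2(y,w)+2\tau(G(y)-G(x^+))-\tfrac12d^2(w,x^+).
$$
By (3.4), $d^2(y,w)\le d^2(y,z)+2\tau(F(y)-F(w))$. We also have $F(x^+)-F(w)\le L_Fd(w,x^+)$. With Lemma 4.2 and Young's inequality, these estimates give
$$
d^2(y,x^+)\le(r+M_0\tau^2)^2+2\tau(H(x)-H(x^+))+2L_F^2\tau^2.
$$
Since $d(y,x^*)=d(x,x^*)-r$, there is a constant $c$ such that
$$
d(x^{k+1},x^*)\le d(x^k,x^*)+c\,(\tau_k^2+\Delta_k-\Delta_{k+1}).
$$
These increments are summable, so the iterates are bounded.

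**Case 2.** Here $C$, and hence $\eta$ and $M$, do not depend on $R$. Start at an index with finite slope after which (4.6) always holds. Proposition 5.1 then applies for all sufficiently large $R$.

**Case 3.** The iterates are bounded by Theorem 5.2.

**Case 4.** Repeat the bounded subsequence argument with $i=0$, $R_0=d(x^0,x^*)$ and $\Delta=\Delta_0+1$. If $\sum_k\tau_k^2$ is small enough, (5.10) holds. By induction, $\Delta_k\le\Delta$ and (4.4) hold at every step. The argument therefore applies unchanged. ∎

In the setting of [7], square summability can be dropped altogether.

**Theorem 5.4 (Convergence to a minimiser, constant steps).** *Let both (UB) and (LB) hold, together with Assumption 3.1. For each $x^0\in\operatorname{dom}G$ there is a $\bar\tau>0$ with the following property. If $\sup_k\tau_k\le\bar\tau$ and $\sum_k\tau_k=\infty$, then $H(x^k)$ is nonincreasing, $(x^k)$ converges to a minimiser, and (5.9) holds. In particular, constant steps give $H(x^N)-\min H=o(1/N)$.*

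*Proof.* Follow Case 4 above with $M=0$. Condition (5.10) then restricts only $\sup_k\tau_k$, and we obtain finite length. Estimate (4.6) gives monotonicity, and (4.5) gives $\sum_k\tau_ks_{k+1}\le2\sum_kl_k<\infty$. The remaining conclusions follow as before. ∎

## 6 Examples

### 6.1 Vertices and branching

A flat cone of total angle less than $2\pi$, such as the corner of a cube, satisfies (LB) with nonnegative curvature and has no upper bound. A cone of angle greater than $2\pi$, or a union of three rays with a common origin, satisfies (UB) and has no lower bound.

On each of these spaces, half the squared distance to the vertex is differentiable and has second derivative $1$ along unit-speed geodesics. On the product with $\mathbb R^n$, we may add any convex function of the Euclidean variable with Lipschitz gradient. Theorem 5.3 applies to this $F$ and to every proper, convex, lower semicontinuous $G$ with bounded domain. The iterates and their limit may lie on the singular set.

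Squared distances to other points need not be convex and smooth near a singularity. Our results therefore do not cover every Lasso-type objective tested numerically in [7].

### 6.2 The doubled disc

Let $X$ consist of two closed unit discs glued along their boundary circles. This is the capped cylinder of [7] with height zero. It has nonnegative curvature, and it has no upper curvature bound at the rim.

**Proposition 6.1 (Vanishing steps are necessary).** *On this space there are $F$ and $G$ satisfying Assumption 3.1, with a unique minimiser $x^*$, and a $\bar\tau>0$ with the following property. For every initial point and all step sizes in $(0,\bar\tau]$, convergence $x^k\to x^*$ implies $\tau_k\to0$.*

*Proof.* Use polar coordinates $(\varrho,\phi)$ on both sheets, and let $x^*$ be the rim point with $\phi=0$. Near $x^*$, define
$$
F:=(1-\varrho)^2-\phi+\phi^2.
$$
At $x^*$, the Euclidean gradient of this expression has length $1$, and its Euclidean Hessian is $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. On a small neighbourhood we therefore have $g^2\ge1/2$, and the eigenvalues of the Hessian lie in $[0,4]$.

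Geodesics are straight in each sheet and obey the reflection law at the rim. Since $\partial_\varrho F=0$ on the rim, $F$ is $C^1$ along geodesics, and its differential at a rim point is linear on the tangent plane. Thus $F$ satisfies the conditions of Assumption 3.1 near $x^*$, with $L=4$.

For small $\delta>0$, let $\Gamma$ consist of the points of both sheets with $\phi=0$ and $\varrho\ge1-\delta$. The point $x^*$ is the unique nearest rim point to each point of $\Gamma$, so $\Gamma$ is convex. Let $G$ be its indicator function. Then $H=(1-\varrho)^2$ on $\Gamma$, and $x^*$ is the only minimiser.

The proximal step selects the point of $\Gamma$ nearest to the forward point $w^k$. Hence
$$
d(x^{k+1},x^*)=\min\{\delta,\,1-\varrho(w^k)\cos\phi(w^k)\}\ge\min\{\delta,\,1-\cos\phi(w^k)\}.
$$
On the other hand, for small $\bar\tau$, Lemma 4.2 and $g^2\ge1/2$ give
$$
-\phi(w^k)\le F(w^k)\le F(x^k)+L_FM_0\tau_k^2-\tau_k/2\le F(x^k)-\tau_k/4.
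$$
If $x^k\to x^*$, then $F(x^k)\to0$, and the first estimate gives $\phi(w^k)\to0$. The second estimate then forces $\tau_k\to0$. ∎

In this example $H(x^k)-\min H=d^2(x^k,x^*)$, so no small constant step size gives $H(x^k)\to\min H$. The condition $\sum_k\tau_k=\infty$ is already needed on $\mathbb R$, as $F=0$ and $G=|\cdot|$ show. Under a lower curvature bound alone, neither step size condition in Theorem 5.2 can therefore be removed.

## References

1. S. Alexander, V. Kapovitch, and A. Petrunin, *Alexandrov Geometry: Foundations*, Graduate Studies in Mathematics 236, American Mathematical Society, 2024.
2. L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd edition, Birkhäuser, 2008.
3. R. Bergmann, H. Jasa, P. John, and M. Pfeffer, The intrinsic Riemannian proximal gradient method for convex optimization, arXiv:2507.16055, version of July 2026.
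4. A. Böhm and A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201.
5. D. Burago, Y. Burago, and S. Ivanov, *A Course in Metric Geometry*, American Mathematical Society, 2001.
6. S. Feng, W. Huang, L. Song, S. Ying, and T. Zeng, Proximal gradient method for nonconvex and nonsmooth optimization on Hadamard manifolds, *Optimization Letters* 16 (2022), 2277–2297.
7. H. von Koch and T. Valkonen, Forward-backward splitting in bilaterally bounded Alexandrov spaces, arXiv:2503.24126, version of April 2026.
8. N. Lebedeva, S. Ohta, and V. Zolotov, Self-contracted curves in spaces with weak lower curvature bound, arXiv:1902.01594.
9. D. R. Luke, T. Pinta, and Q. Yan, First-order analysis of optimization in uniformly convex metric spaces: directional subderivatives and basic descent, arXiv:2607.20677.
10. A. Lytchak, Open map theorem for metric spaces, *St. Petersburg Mathematical Journal* 17 (2006), 477–491.
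11. A. Lytchak and K. Nagano, Geodesically complete spaces with an upper curvature bound, *Geometric and Functional Analysis* 29 (2019), 295–342.
12. M. Muratori and G. Savaré, Gradient flows and evolution variational inequalities in metric spaces. I: structural properties, arXiv:1810.03939.
13. S. Ohta and M. Pálfia, Discrete-time gradient flows and law of large numbers in Alexandrov spaces, arXiv:1402.1629.
14. S. Ohta and M. Pálfia, Gradient flows and a Trotter–Kato formula of semi-convex functions on CAT(1)-spaces, arXiv:1411.1461.
15. A. Petrunin, Semiconcave functions in Alexandrov's geometry, *Surveys in Differential Geometry* XI (2007), 137–201.
16. V. Zolotov, Sets with small angles in self-contracted curves, arXiv:1804.00234.
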